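# Type Orders of First-Order Lambda Lexicons and Strictness of Their Hierarchy for Meanings of Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Montague-style semantics words denote simply typed λ-terms, and a logical form is obtained by applying these terms to one another. Inverse lambda algorithms, which learn such terms, come with completeness theorems only up to type order two (base types have order zero). We show that no bound on the order suffices for first-order logical forms, even those of linear size. For every $k\ge1$, a three-word lexicon of order $k+1$ produces a family of sentences of which any finite lexicon of order $k$ produces only finitely many. The competing lexicon may copy and erase arguments and apply its words to one another in any way. For sentences with boundedly many occurrences of each variable, we show that a set can be produced by a finite lexicon exactly when it has bounded treewidth. The order needed is then, in the worst case, the carving width up to an additive constant. These results compare formulas syntactically. Up to logical equivalence, in a language with equality, order three suffices for all sentences and order two does not.

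## 1 Introduction

A Montague-style translation from English to logic needs a lexicon of λ-terms. Baral, Dzifcak, Gonzalez and Gottesman (2012) obtain the term for a new word by solving an equation $F@G=H$ or $G@F=H$ for $F$, where $@$ denotes application. Their algorithms are intended both for Answer Set Programming and for first-order logic. Their completeness theorems stop at order two. They support this limit with a remark of Blackburn and Bos (2005, p. 101) that natural language semantics seems never to need much more. The question we address is the following. *If some finite lexicon produces the desired logical forms, does one of bounded order produce them too?*

Higher orders allow very large outputs, but sentences do not have very large meanings. The case of interest is therefore that of linear size, and here earlier results point to a positive answer. For second-order abstract categorial grammars (ACGs), bounded order suffices for strings (de Groote and Pogodalla 2004; Salvati 2007) and for trees (Kanazawa 2010). It also suffices for linear higher-order tree transducers with look-ahead (Gallot et al. 2020). The composition hierarchy of deterministic macro tree transducers collapses at linear size (Engelfriet et al. 2021), although not at quadratic size (Kiefer et al. 2023).

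The outputs in all these results have no bound variables. We show that quantifiers change the answer. Table 1 illustrates the construction.

| Word | Category | Meaning |
|---|---|---|
| step | $(S/Y)/(S/Y)$ | $\lambda r.\lambda s.\exists x.\,r@(\lambda z.\exists y.(P(x)\wedge s@(P(y)\wedge z)))$ |
| turn | $S/Y$ | $\lambda s.\,s@\top$ |
| end | $Y$ | $\lambda z.z$ |

*Table 1. A lexicon of order three.*

The meaning of "step step turn end" is

$$\exists x_1.\exists x_2.\ \exists y_2.(P(x_2)\wedge\exists y_1.(P(x_1)\wedge(P(y_1)\wedge(P(y_2)\wedge\top)))).$$

This formula makes three passes over the two occurrences of "step". The first binds the $x_i$, the second uses the $x_i$ and binds the $y_i$, and the third uses the $y_i$. We prove that each additional pass costs exactly one order.

Our contributions are:

- We prove that the order hierarchy is strict at every level for logical forms of linear size. In particular, the hierarchy of second-order ACGs does not collapse over a signature with one quantifier.
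- For sentences with boundedly many occurrences of each variable, we show that copying and erasing do not increase the power of lexicons of any order from two upwards.
- Under the same restriction, we characterize the sets of sentences that have a finite lexicon, and determine the worst-case order up to an additive constant.
- We show that up to logical equivalence, with equality available, the hierarchy collapses exactly at order three.

The closest earlier lower bounds that we know of concern other resources. Joly (2001) determined the types whose closed terms can all be generated from finitely many terms. Venant and Koller (2019) studied semantic construction with boundedly many placeholders.

Section 2 gives background and Section 3 defines lexicons and their orders. Section 4 constructs the separating sentences. Section 5 states the theorems and then proves them.

## 2 Background

### 2.1 Typed Lambda Calculus

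Fix a finite first-order signature containing a unary predicate $P$. Types are built from the base types $e$ and $t$ by $\to$. We distinguish *λ-variables*, which may have any type, from *names*, the variables of first-order logic, which have type $e$. The terms are:

- λ-variables, abstractions $\lambda v.M$ and applications $M@N$;
- names;
- $c(M_1,\dots,M_r)$, where $c$ is a function symbol, a predicate, a connective or $\top$, and the $M_i$ have the appropriate base types;
- $Qx.M$, where $Q\in\{\forall,\exists\}$, $x$ is a name and $M$ has type $t$.

Nodes of the last three kinds are called *symbols*. Application associates to the left, and bound variables and names are renamed freely. The usual treatment of a quantifier as a constant is recovered by writing $\lambda p.Qx.\,p@x$ for it.

A term is *λ-closed* if it has no free λ-variable. It is *closed* if it has no free name either. It is *non-erasing* if every λ binds at least one occurrence. It is *linear* if every λ-variable, free or bound, occurs exactly once. Names may occur any number of times in a linear term.

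β-reduction is confluent and strongly normalizing (Hindley 1997). We use three elementary facts.

**(F1)** A closed normal term of type $t$ is a first-order sentence. Two βη-equal closed terms of type $t$ have the same β-normal form.

**(F2)** A λ-closed term of base type either has a symbol at its root or has the form $(\lambda v.K)@N@N_1@\cdots@N_j$ with $N,N_1,\dots,N_j$ λ-closed. *Head induction* passes to the immediate subterms in the first case, and to the reduct $K[N/v]@N_1@\cdots@N_j$ in the second. It is an induction on the length of the longest reduction and then on size.

**(F3)** A β-step turns a linear term into a smaller linear term, and neither copies nor deletes symbols. If one symbol is the parent, or an ancestor, of another, it remains so. We therefore identify the symbols of a linear term with those of its normal form.

### 2.2 Carving Width

The *graph* of a sentence is its syntax tree together with a *binding edge* from each quantifier to each occurrence that it binds. A sentence is *$b$-sparse* if each quantifier binds at most $b$ occurrences. We always take $b\ge1$.

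A *carving* of a graph splits its set of nodes in two, and continues recursively until only singletons remain. Its width is the largest number of edges leaving a set that arises. The *carving width* is the least width of a carving (Seymour and Thomas 1994). A class of graphs of bounded degree has bounded carving width if and only if it has bounded treewidth (see Thilikos et al. 2000). The graphs of $b$-sparse sentences have bounded degree.

## 3 Lexicons and Type Order

**Definition 1 (Order).** Base types have order $0$, and $\mathrm{ord}(\sigma\to\tau)=\max(\mathrm{ord}(\sigma)+1,\mathrm{ord}(\tau))$. The order of a term is that of its type.

**Definition 2 (Lexicon).** A *lexicon* is a finite set of closed terms, called *words*. Its order is the largest order of a word, and it is linear if all its words are. It *produces* a sentence $\varphi$ if some term built from its words by application has normal form $\varphi$. It *covers* a set of sentences if it produces each of them.

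No grammar appears in this definition. A lexicon may produce unwanted sentences, and its derivations may be arbitrarily long. A lower bound therefore holds whatever grammar controls the applications.

Finitely many further semantic rules, with inputs and outputs of order at most $D$, can be regarded as words of order at most $D+1$. The composition rules of combinatory categorial grammar have infinitely many typed instances, so we treat them separately.

**Definition 3 (Composition).** *Composition of degree $m$* takes $f:\beta\to\gamma$ and $g:\alpha_1\to\cdots\to\alpha_m\to\beta$ to
$$\lambda z_1\dots\lambda z_m.\,f@(g@z_1@\cdots@z_m).$$
Degree $0$ is application.

## 4 The Zigzag Sentences and Their Lexicons

**Definition 4 (Zigzag sentences).** Let $k\ge1$ and $n\ge0$. For a *row* $j\in\{0,\dots,k\}$ and a *column* $i\in\{1,\dots,n\}$, the *cell* $(j,i)$ is the context

$$\begin{array}{ll}
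\exists x_{1,i}.\ \square & \text{if } j=0,\\
\exists x_{j+1,i}.\,(P(x_{j,i})\wedge\square) & \text{if } 0<j<k,\\
P(x_{k,i})\wedge\square & \text{if } j=k.
\end{array}$$

List the cells row by row, with columns increasing in even rows and decreasing in odd rows. The sentence $Z_{k,n}$ is obtained by putting each cell in the hole of the preceding one, and $\top$ in the last hole.

The sentence $Z_{k,n}$ is $1$-sparse and has $4kn+1$ symbols. The example in the introduction is $Z_{2,2}$.

Put $\rho_k=t$ and $\rho_j=\rho_{j+1}\to t$ for $j<k$, so that $\rho_j$ has order $k-j$. Define $C_0:\rho_0\to\rho_0$, $C_j:e\to\rho_j\to\rho_j$ for $j\ge1$, and $E_j:\rho_j$ by

$$\begin{aligned}
C_k&=\lambda u.\lambda r.\,(P(u)\wedge r),\\
C_j&=\lambda u.\lambda r.\lambda s.\,\exists y.\,(P(u)\wedge r@(C_{j+1}@y@s))\qquad(0<j<k),\\
C_0&=\lambda r.\lambda s.\,\exists y.\ r@(C_1@y@s),\\
E_k&=\top,\qquad E_{k-1}=\lambda s.s,\qquad E_j=\lambda s.\,s@E_{j+2}\qquad(j\le k-2).
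\end{aligned}$$

The lexicon $\{C_0,E_0,E_1\}$ is linear and has order $k+1$. For $k=2$ it is the lexicon of Table 1.

The logical simplicity of $Z_{k,n}$ is incidental. Replacing $\forall$ by $\exists$, implication by $\wedge$, or $R(u,v)$ by $P(u)$ throughout a lexicon does not change its order. Our lower bound thus also applies to variants with mixed quantifiers and with atoms $R(x_{j,i},x_{j+1,i})$.

## 5 Strictness and Limits of the Order Hierarchy

**Theorem 1 (Strictness).** Let $k\ge1$.

(a) The linear lexicon $\{C_0,E_0,E_1\}$ of order $k+1$ produces every $Z_{k,n}$, using $n+2$ word occurrences.

(b) A lexicon of order at most $k$ produces $Z_{k,n}$ for only finitely many $n$.

(c) A lexicon of order at most $k-1$ produces $Z_{k,n}$ for only finitely many $n$, even if composition of bounded degree is allowed.

**Theorem 2 (Linear lexicons).** Let $D\ge2$ and fix $b$. For every lexicon of order at most $D$, some linear lexicon of order at most $D$ produces every $b$-sparse sentence that the first produces.

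**Theorem 3 (Existence of a lexicon).** A set of $b$-sparse sentences is covered by some lexicon if and only if its graphs have bounded treewidth. If their carving width is at most $c$, a linear lexicon of order at most $c+3$ suffices. For each $c\ge8$, some set of $1$-sparse sentences of carving width at most $c$ needs order at least $c-6$.

**Theorem 4 (Logical equivalence).** Suppose that the signature contains equality. There is a lexicon of order three that produces a logical equivalent of every sentence. No lexicon of order at most two does so.

By Theorem 1, a learner that adds only words of order at most two must add infinitely many entries to account for the language of Table 1. This is so however it solves its inverse problems.

Theorem 1 also separates the classes $\mathbf G(2,m)$ of second-order ACGs (de Groote 2001). Here $m$ bounds the order of the images of atomic types, counted from $1$.

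**Corollary 1.** Over the fixed object signature $\{\exists,\wedge,P,\top\}$, the class $\mathbf G(2,k+1)$ generates strictly more languages than $\mathbf G(2,k)$, for every $k\ge1$.

*Proof.* Map atomic types $X$ and $S$ to $\rho_0$ and $t$. Map constants of types $X\to X$, $X$ and $X\to S$ to $C_0$, $E_0$ and $\lambda r.\,r@E_1$. This grammar is in $\mathbf G(2,k+1)$ and generates $\{Z_{k,n}:n\ge0\}$. For a grammar in $\mathbf G(2,k)$, the images of the constants form a lexicon of order at most $k$ that covers its language. ∎

The lower bound is proved in two stages. Sections 5.1 and 5.2 replace arbitrary derivations by linear terms without raising the order. Section 5.3 shows that the order of a subterm of a linear term limits how often it can alternate with its context.

### 5.1 From Lexicons to Bounded Sets of Terms

**Definition 5 (Bounded set, level).** A set of terms is *bounded* if its subterms have only finitely many types, and the number of free λ-variables and names of a subterm is uniformly bounded. A term or a set of terms has *level $d$* if all its λ-variables have order less than $d$.

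By induction on terms, every subterm of a term of level $d$ has order at most $d$.

**Lemma 1.** The sentences produced by a lexicon of order at most $d+1$ are normal forms of a bounded set of closed terms of level $d$. The same holds for a lexicon of order at most $d$ with composition of bounded degree.

*Proof.* By (F1) we may write each word in η-long normal form $\lambda v_1\dots\lambda v_p.B$, with $B$ of base type.

For the first claim, the $v_i$ have order at most $d$. Every other λ-variable of the word is bound at the head of an argument of a λ-variable, so it has order less than $d$. Consider a combination $T=w@T_1@\cdots@T_j$ of order at most $d$, where $w$ is the word above. The $T_i$ also have order at most $d$, so we can define recursively
$$T^\circ=\lambda v_{j+1}\dots\lambda v_p.\,B[T_1^\circ/v_1,\dots,T_j^\circ/v_j].$$
The variables $v_{j+1},\dots,v_p$ have order less than $d$, so $T^\circ$ has level $d$. It is β-equal to $T$. Each of its subterms is a subterm of a word with closed terms substituted for some variables. This gives boundedness.

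For the second claim, let $\mathcal A$ be the set of argument types of words. By induction, the argument types of all derived terms lie in $\mathcal A$. Since the degree is bounded, the terms used as $g$ in Definition 3 have only finitely many types.

Each derived term is βη-equal to some $\lambda z_1\dots\lambda z_p.T$, where $T$ has base type and is built by application from the $z_i$, a word, and earlier terms used as $g$. Indeed, composition substitutes $g$, applied to new variables, for $z_1$ in the representation of $f$. For the final term and for the terms used as $g$, the number $p$ is bounded. Replacing each $g$ recursively by its own representation gives a bounded set of level $d$. ∎

### 5.2 Removing Erasing and Copying

We use two instances of one construction. The first follows the intersection-type translations to non-erasing terms used by Asada and Kobayashi (2017). The second is related to the linearization of Kfoury (2000), in which a variable is split into one copy per use. What we add is a bound on the number of copies.

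The only *shape* of a base type is that type. A shape of $\sigma\to\tau$ is an expression $(\alpha_1,\dots,\alpha_m)\to\beta$, where $m\ge0$, the $\alpha_i$ are shapes of $\sigma$, and $\beta$ is a shape of $\tau$. Each shape $\alpha$ determines a type $|\alpha|$. A base shape determines itself, and
$$|(\alpha_1,\dots,\alpha_m)\to\beta|=|\alpha_1|\to\cdots\to|\alpha_m|\to|\beta|.$$
If $\alpha$ is a shape of $\sigma$, then $\mathrm{ord}(|\alpha|)\le\mathrm{ord}(\sigma)$. For each λ-variable $v$ and each shape $\alpha$ of its type, take a supply of variables of type $|\alpha|$, called *copies* of $v$ of shape $\alpha$.

**Definition 6 (Version).**

1. A copy of $v$ of shape $\alpha$ is a version of $v$ of shape $\alpha$. A name is a version of itself.
2. If each $M_i'$ is a version of $M_i$, then $c(M_1',\dots,M_r')$ is a version of $c(M_1,\dots,M_r)$, and $Qx.M_1'$ is a version of $Qx.M_1$.
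3. Let $M'$ be a version of $M$ of shape $\beta$. Let $v_1,\dots,v_m$ be exactly the copies of $v$ free in $M'$, with shapes $\alpha_1,\dots,\alpha_m$. Then $\lambda v_1\dots\lambda v_m.M'$ is a version of $\lambda v.M$ of shape $(\alpha_1,\dots,\alpha_m)\to\beta$.
4. Let $M'$ be a version of $M$ of shape $(\alpha_1,\dots,\alpha_m)\to\beta$, and let $N_i'$ be a version of $N$ of shape $\alpha_i$ for each $i$. Then $M'@N_1'@\cdots@N_m'$ is a version of $M@N$ of shape $\beta$.

Versions are non-erasing. A version of a closed term is closed, a version of a λ-closed term is λ-closed, and a version of a term of level $d$ has level $d$.

Both lemmas below use the following *expansion step*. Let $N$ be λ-closed, and consider a version of $K[N/v]@N_1@\cdots@N_j$. It consists of a version of $K[N/v]$ followed by arguments. That version contains versions $N_1',\dots,N_m'$ of $N$ at the positions that come from $v$. Replacing them by copies of $v$ of the same shapes gives a version of $K$. This follows by induction on $K$, because the $N_i'$ are λ-closed and so do not affect clause 3.

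Now abstract these copies, and supply for each copy one of the versions of $N$ that it replaced. With the remaining arguments, this gives a version of $(\lambda v.K)@N@N_1@\cdots@N_j$.

**Lemma 2.** The normal forms of a bounded set of closed terms of type $t$ and level $d$ are normal forms of such a set consisting of non-erasing terms.

*Proof.* We first show that versions preserve normal forms. For λ-closed terms, define $M'\Vdash_\alpha M$ as follows.

- At a base shape it means $M'=_\beta M$.
- At $(\alpha_1,\dots,\alpha_m)\to\beta$ it means that $M'@N_1'@\cdots@N_m'\Vdash_\beta M@N$ for all λ-closed $N,N_1',\dots,N_m'$ such that $N_i'\Vdash_{\alpha_i}N$ for each $i$.

This relation is invariant under β-conversion. Let $M'$ be a version of $M$ of shape $\alpha$. Let $\theta'$ and $\theta$ substitute λ-closed terms for their free λ-variables, with $\theta'(v')\Vdash_\gamma\theta(v)$ for each free copy $v'$ of $v$ of shape $\gamma$. Then $M'\theta'\Vdash_\alpha M\theta$, by induction on Definition 6. Clause 1 is the hypothesis. Clause 2 is congruence, with the bound name chosen fresh. Clause 3 follows by extending the substitutions, and clause 4 is the definition of $\Vdash$. In particular, a version of a closed term of type $t$ has the same normal form as that term.

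Call a version *set-like* if it uses only one copy of each variable for each shape, and no list in its shapes has a repetition. Every λ-closed term of base type has a set-like version, by head induction. At a symbol use clause 2. At a redex use the expansion step, replacing versions of $N$ of equal shape by the same copy.

Each type has finitely many shapes without repetitions. So the set-like versions of a bounded set form a bounded set. ∎

**Lemma 3.** The $b$-sparse normal forms of a bounded set of closed terms of type $t$ and level $d$ are normal forms of such a set consisting of linear terms.

*Proof.* By Lemma 2 we may assume that the terms are non-erasing. Let $\mathcal T$ be the set of types of their subterms, and let $w$ bound the number of free λ-variables and names of a subterm.

Call a term $M$ *admissible* if:

- it is λ-closed, non-erasing and of level $d$, and its subterms have types in $\mathcal T$; and
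- each subterm has at most $w$ free λ-variables and names that are bound in $M$.

Names free in all of $M$ are not counted. Both steps of head induction preserve admissibility, because a head redex lies under no binder. The argument of a head redex is also admissible.

Define *linear versions* by Definition 6 with the following changes.

- Each copy occurs once, and all lists in shapes have length at most $b$.
- In clause 4, $m\ge1$ whenever $N$ has a free name.
- A linear version of a closed admissible term also counts as a version, of the same shape, of any λ-variable of that term's type.

By the second condition, a linear version of a term contains every free name of that term.

We claim the following. If an admissible term of base type has a normal form in which every name, free or bound, occurs at most $b$ times, then it has a linear version with the same normal form. We use head induction. At a symbol use clause 2. At $(\lambda v.K)@N@N_1@\cdots@N_j$, take the linear version of the reduct given by induction, and let $N_1',\dots,N_m'$ be as in the expansion step.

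*Case 1: $N$ is closed.* Leave the $N_i'$ where they are. By the third condition they are versions of $v$. Clauses 3 and 4, with empty lists, show that the same term is a linear version of the unreduced term.

*Case 2: $N$ has a free name $x$.* The variable $v$ occurs in $K$. In $K[N/v]$, every argument on the way down to that occurrence has $x$ free, so $m\ge1$. Each $N_i'$ contains $x$. By (F3) all these occurrences survive in the normal form, so $m\le b$. Apply the expansion step with $m$ distinct copies. The result is a linear version that reduces to the previous one.

In both cases the second condition persists inside $K$, since substitution removes no free name. This proves the claim.

Finally, consider a linear version of a closed admissible term. Each of its subterms is a version of a subterm of some closed admissible term, or an intermediate stage of clause 3 or 4. It therefore has at most $wb$ free λ-variables and names. Its type lies in a finite set, because each type in $\mathcal T$ has finitely many shapes with lists of length at most $b$. The level is still $d$. ∎

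### 5.3 A Subterm and Its Context

**Lemma 4 (Splitting).** Let $\mathcal U$ be a bounded set of closed linear terms of type $t$ and level $d$ with $b$-sparse normal forms. There is a constant $h$ with the following property.

Let $U\in\mathcal U$ have normal form $\varphi$, and let $M$ be a subterm of $U$. Colour the symbols of $M$ black and the other symbols white. Call an occurrence of a name *exceptional* if it is black and its quantifier is white. Then:

(a) At most $h$ occurrences are exceptional. All others have the colour of their quantifier.

(b) There is a closed linear term $X$ whose normal form is $\varphi$ with the exceptional occurrences replaced by a constant. It has a closed subterm $A$ of order at most $d$ that contains exactly the black symbols.

(c) The symbols can be divided into at most $h$ *pieces*. Each piece has one colour and is connected by parent–child edges in $X$, and hence by the same edges in $\varphi$.

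*Proof.* The term $M$ has boundedly many free names, each occurring at most $b$ times. A black quantifier has its whole scope inside $M$. This gives (a).

Replace the exceptional occurrences by a new constant of type $e$. Let $z_1,\dots,z_m$ be the free λ-variables of $M$, and let $A$ be the normal form of $\lambda z_1\dots\lambda z_m.M$. Its type $\sigma$ has order at most $d$ and lies in a finite set that depends only on $\mathcal U$. Replace $M$ in $U$ by $f@z_1@\cdots@z_m$, with $f:\sigma$ fresh, and let $B$ be the normal form of the result. Then $X=B[A/f]$ satisfies (b), by confluence.

In a linear normal term, the number of abstractions and applications is at most the total number of arrows in its type and in the types of its free λ-variables. This follows by induction. An abstraction uses one arrow of the result type, and a variable with $j$ arguments uses $j$ arrows of its own type. The free λ-variables are divided among the arguments of a variable or a symbol.

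So if $\sigma$ has $a$ arrows, each of $A$ and $B$ has at most $a$ abstractions and applications. Take as pieces the maximal connected sets of symbols of $A$ and of $B$. The top of a piece is the root, the body of an abstraction, or the argument of an application. Hence there are at most $2a+2$ pieces, and (F3) gives (c). ∎

We say that a set of nodes lies *on one branch* if its members are pairwise comparable under ancestry.

**Lemma 5 (Alternation).** Let $X$ be a λ-closed linear term of base type in which some symbols are marked black or white. Suppose that:

- the marks of each colour lie on one branch of $X$;
- all the marks lie on one branch of the normal form of $X$;
- a λ-closed subterm $A$ of order $r$ contains all black marks and no white mark.

Write down "white", followed by the colours of the marks in their downward order in the normal form. This sequence changes colour at most $r+1$ times.

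*Proof.* We use induction on $r$, and then on the size of $X$. There are three cases.

*Case 1: $X=A@N_1@\cdots@N_j$, with $j\ge0$.* If there is no white mark, there is at most one change. Otherwise the white marks, being on one branch, lie in a single $N_i$. This subterm is λ-closed, contains no black mark, and has order less than $r$. Apply the induction hypothesis to $N_i$ with the colours exchanged. The sequence that starts with "black" changes at most $r$ times. So the sequence that starts with "white" changes at most $r+1$ times.

*Case 2: the root of $X$ is a symbol and $A\ne X$.* The root is not marked black. All other marks lie in one immediate subterm, since they end up on one branch. If that subterm contains $A$, apply the induction hypothesis to it. If not, there are no black marks.

*Case 3: neither of the above.* Then $X=(\lambda v.K)@N@N_1@\cdots@N_j$, and $A$ lies inside $K$, $N$ or some $N_i$. Contract the head redex. Since $A$ is λ-closed and $X$ is linear, exactly one copy of $A$ survives, unchanged. The other hypotheses persist by (F3), and the term is smaller. ∎

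### 5.4 Proof of Theorem 1

(a) For $j\ge1$ put
$$L_j(u_1,\dots,u_n)=C_j@u_1@(\cdots(C_j@u_n@E_j)\cdots),$$
and let $L_0=C_0@(\cdots(C_0@E_0)\cdots)$ with $n$ occurrences of $C_0$.

For $j<k$, the term $L_j@E_{j+1}$ reduces to the cells of row $j$. If these bind $y_1,\dots,y_n$ in that order, their last hole contains $E_j@L_{j+1}(y_n,\dots,y_1)$. If $j\le k-2$, this reduces to $L_{j+1}(y_n,\dots,y_1)@E_{j+2}$. If $j=k-1$, it reduces to $L_k(y_n,\dots,y_1)$, which gives row $k$ followed by $\top$. Hence $L_0@E_1$ has normal form $Z_{k,n}$.

(b) and (c). Put $d=k-1$. By Lemmas 1 and 3, the sentences $Z_{k,n}$ that are produced are the normal forms of a bounded set of closed linear terms of level $d$. Let $h\ge1$ be the constant of Lemma 4. Suppose that one of these terms, $U$, has normal form $Z_{k,n}$ with $n>6h$.

Start at the root of $U$. Move to a child as long as some child contains at least $n/3$ of the quantifiers of row $0$. Nodes of $U$ have at most two children, and quantifiers have one. So we stop at a subterm $M$ containing between $n/3$ and $2n/3$ of these quantifiers. Apply Lemma 4 to $M$.

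Call a column *spoiled* if one of its cells meets two pieces or contains an exceptional occurrence. Fewer than $h$ tree edges join different pieces, so fewer than $2h$ columns are spoiled. As $n/3>2h$, there are two unspoiled columns whose cells in row $0$ have different colours.

Consider an unspoiled column, and let $a_j$ be the top node of its cell in row $j$. For $j<k$, the quantifier $a_j$ binds an occurrence $o$ in the cell of row $j+1$. Since $o$ is not exceptional, it has the colour of $a_j$, and $a_j$ is its ancestor in $X$. Since that cell lies in one piece, $o$ also has the colour of $a_{j+1}$, and $a_{j+1}$ is its ancestor in $X$.

Thus $a_j$ and $a_{j+1}$ have the same colour and are comparable in $X$. By (F3), $a_j$ is the higher one, as it is in $Z_{k,n}$. Hence $a_0,\dots,a_k$ have one colour and lie on one branch of $X$.

Mark the nodes $a_0,\dots,a_k$ of the two chosen columns. They all lie on the branch of the normal form that leads to $\top$, and their colour changes once within each of the $k+1$ rows. Lemma 5 allows at most $\mathrm{ord}(A)+1\le d+1=k$ changes. This is a contradiction, so $n\le6h$. ∎

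### 5.5 Proof of Theorem 2

Put $d=D-1\ge1$. Lemmas 1 and 3 give a bounded set of linear terms of level $d$ for the sentences in question.

For a subterm $M$, replace each free occurrence of a name by its own λ-variable of type $e$, and then abstract all free λ-variables. Call the resulting closed linear term $M^*$. These terms have finitely many types, all of order at most $d$.

If $M$ has top constructor $\mathit{op}$ and immediate subterms $M_1,\dots,M_r$, then $M^*=_\beta G@M_1^*@\cdots@M_r^*$, where
$$G=\lambda f_1\dots\lambda f_r.\lambda\vec z.\ \mathit{op}(f_1@\vec z_1,\dots,f_r@\vec z_r).$$
Here $\vec z_i$ lists the arguments required by $M_i^*$. They are taken from $\vec z$ and from the variable or name bound by $\mathit{op}$, if there is one. For a leaf take $G=M^*$. Only finitely many terms $G$ arise. They are linear and have order at most $d+1$, and they form the required lexicon. ∎

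### 5.6 Proof of Theorem 3

*Necessity.* By Lemmas 1 and 3, the sentences are normal forms of a bounded set of linear terms. By Lemma 4, at most $2h$ edges leave the set of symbols of any subterm. Split each such set by removing its root symbol, if it has one, and then its immediate subterms one at a time. Arities and degrees are bounded, so this gives carvings of bounded width.

*Sufficiency.* Take a carving of $\varphi$ of width at most $c$. For each of its sets, move every occurrence of a name to the side of its quantifier. Each move removes a binding edge from the cut and adds at most one tree edge. Every resulting set $S$ is therefore left by at most $c$ tree edges and by no binding edge. The splitting ends in sets that are empty, a single symbol, or a quantifier with its occurrences.

Add a node $\varepsilon$ of type $t$ above the root, belonging to no set. An *entry* of $S$ is a node in $S$ whose parent is not in $S$. An *exit* is $\varepsilon$, or a node outside $S$ whose parent is in $S$. Under ancestry the entries and exits form a tree in which they alternate. It has at most $c+1$ nodes besides $\varepsilon$. We call the children of a node $a$ in this tree its *$S$-successors*, and write them $a_1,\dots,a_m$. Put
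$$\tau_S(a)=\tau_S(a_1)\to\cdots\to\tau_S(a_m)\to(\text{the base type of }a).$$

Take a variable $\kappa_a:\tau_S(a)$ for each exit $a$. For $a\in S$, let $[a]_S$ be the symbol of $a$ placed over the terms $[a']_S$ of its children $a'$ in $\varphi$. Further, put
$$\begin{aligned}
{[a]_S}&=\kappa_a@W_S(a_1)@\cdots@W_S(a_m)&&\text{for an exit }a,\\
W_S(a)&=\lambda\kappa_{a_1}\dots\lambda\kappa_{a_m}.\,[a]_S&&\text{for an entry }a,\\
W_S&=\lambda\kappa_\varepsilon.\,[\varepsilon]_S.
\end{aligned}$$
The term $W_S$ is linear and has order at most $c+2$. It is closed, because it preserves ancestry among the nodes of $S$.

Suppose that $S$ splits into $S_1$ and $S_2$. Take a variable $p_a:\tau_{S_i}(a)$ for each entry $a$ of $S_i$. For an exit $a$ of $S_i$, let $\vec p^{\,i}_a$ list the variables of its $S_i$-successors. For an entry $a$ of $S$, let $\vec\kappa_a$ list the variables of its $S$-successors. Define

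$$\langle a\rangle=p_a@(\lambda\vec p^{\,i}_{a_1}.\langle a_1\rangle)@\cdots@(\lambda\vec p^{\,i}_{a_m}.\langle a_m\rangle)$$

for an entry $a$ of $S_i$ with $S_i$-successors $a_1,\dots,a_m$, and

$$\langle a\rangle=\kappa_a@(\lambda\vec\kappa_{a_1}.\langle a_1\rangle)@\cdots@(\lambda\vec\kappa_{a_m}.\langle a_m\rangle)$$

for an exit $a$ of $S$ with $S$-successors $a_1,\dots,a_m$. Each successor on the right is again an entry of $S_1$ or $S_2$ or an exit of $S$, so the recursion is well defined. The term
$$G=\lambda f_1.\lambda f_2.\lambda\kappa_\varepsilon.\ f_1@(\lambda\vec p^{\,1}_\varepsilon.\ f_2@(\lambda\vec p^{\,2}_\varepsilon.\langle\varepsilon\rangle))$$
is closed and linear, and has order at most $c+3$.

We claim that $\langle a\rangle$ reduces to $[a]_S$ once each free $p_{a'}$ is replaced by the corresponding $W_{S_i}(a')$. We argue from the leaves upwards. For an exit of $S$ the claim is immediate from the induction hypothesis. For an entry of $S_i$, the term $W_{S_i}(a)$ yields the connected part of $S_i$ that begins at $a$. At each exit $a_j$ of that part it applies $\lambda\vec p^{\,i}_{a_j}.\langle a_j\rangle$ to precisely the required terms $W_{S_i}(a')$, and the induction hypothesis applies.

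It follows that $G@W_{S_1}@W_{S_2}=_\beta W_S$. The term $G$ depends only on the arrangement and base types of boundedly many entries and exits, so finitely many terms $G$ arise. The final sets of the splitting give finitely many terms $W_S$. For the set $S$ of all nodes, $W_S@(\lambda z.z)=_\beta\varphi$. The terms $G$, the final terms $W_S$ and $\lambda z.z$ form the required lexicon.

*Lower bound.* List the nodes of $Z_{k,n}$ column by column, and within a column row by row, counting $\top$ with the last cell. Consider an initial segment that ends in the cell $(j,i)$. At most seven edges touch this cell. Any other edge leaving the segment joins neighbouring cells in a row other than $j$, and there is at most one such edge per row. Removing nodes one at a time from the end of the list gives a carving of width at most $k+7$. Take $k=c-7$ and apply Theorem 1(b). ∎

### 5.7 Proof of Theorem 4

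We use the exclusive quantifiers of Hintikka (1956). In the scope of $x_1,\dots,x_m$, let $\exists^{\ne}x$ range over the elements different from $x_1,\dots,x_m$. Then
$$\exists x.\psi\ \equiv\ \exists^{\ne}x.\psi\ \vee\ \bigvee_i\psi[x_i/x].$$
Structures are nonempty. By induction on quantifier depth, every sentence is therefore equivalent to some $\exists x_1.\psi$, where $\psi$ is built from unnested atoms by $\neg$, $\wedge$ and $\exists^{\ne}$.

A subformula in the scope of $x_1,\dots,x_m$ is represented by a term of type $(e\to e\to t)\to e\to t$. Its arguments are the relation
$$p=\{(x_1,x_1),(x_2,x_1),\dots,(x_m,x_{m-1})\}$$
and the element $z=x_m$. Since the $x_i$ are distinct, $p$ is a function with domain $\{x_1,\dots,x_m\}$. The words are pointwise negation, pointwise conjunction, and

$$\begin{aligned}
\mathit{start}&=\lambda f.\exists x.\ f@(\lambda u.\lambda v.\,(u=x\wedge v=x))@x,\\
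\mathit{some}&=\lambda f.\lambda p.\lambda z.\exists x.\big((\neg\exists y.\,p@x@y)\wedge f@(\lambda u.\lambda v.\,(p@u@v\vee(u=x\wedge v=z)))@x\big),\\
\mathit{here}&=\lambda p.\lambda z.\lambda u.\,(u=z),\\
\mathit{back}&=\lambda g.\lambda p.\lambda z.\lambda u.\exists y.\,(p@z@y\wedge g@p@y@u),\\
\mathit{atom}_R&=\lambda g_1\dots\lambda g_r.\lambda p.\lambda z.\exists y_1\dots\exists y_r.\Big(\bigwedge_l g_l@p@z@y_l\wedge R(y_1,\dots,y_r)\Big).
\end{aligned}$$

Here $R$ ranges over the finitely many forms of unnested atoms. For $s<m$, applying $\mathit{back}$ $s$ times to $\mathit{here}$ expresses $u=x_{m-s}$, so $\mathit{atom}_R$ represents the atoms. The word $\mathit{some}$ chooses a new element and extends $p$ accordingly, and $\mathit{start}$ supplies $x_1$. Induction on $\psi$ gives a combination equivalent to $\exists x_1.\psi$. All the words have order at most three.

Now take a lexicon of order at most two. By Lemma 1, its sentences are normal forms of a bounded set of terms whose λ-variables have base types. Interpret these terms in a first-order structure in the standard way.

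Fix a subterm, and fix truth values for its free variables and arguments of type $t$. Its value is then first-order definable from its free variables, names and arguments of type $e$. This follows by induction. An argument of type $t$ needs a case distinction, and an argument of type $e$ needs one existential quantifier. Every subformula constructed has boundedly many free variables. After renaming, all the defining formulas use at most $q$ variables, where $q$ depends only on the lexicon.

Take structures of sizes $q+1$ and $q+2$ in which all predicates other than equality are empty and all function symbols take one common constant value. The $q$-pebble game shows that they satisfy the same $q$-variable sentences (see Libkin 2004). So no sentence produced by the lexicon says that there are at least $q+2$ elements. ∎

## 6 Conclusion

For first-order logical forms, each type order is strictly more expressive than the one below it, even when meanings have linear size. For sparse sentences, a finite lexicon exists exactly when the treewidth is bounded. An inverse lambda method that must reproduce given logical forms with a finite lexicon therefore cannot fix the order in advance.

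These results do not say that English contains zigzag constructions. They also do not apply to Answer Set Programming rules without nested binders, or to grammars with unrestricted hypothetical reasoning. Two questions remain open. Can the least order needed by a given grammar be computed? Does the hierarchy survive logical equivalence if the equivalent formulas must also have linear size?
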